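\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\sP}{\#\mathrm{P}}
\newcommand{\Cone}{\FP_1^{\sP[1]}}
\newcommand{\Clog}{\FP_1^{\sP[\log]}}
\newcommand{\Call}{\FP_1^{\sP}}
\newcommand{\Pth}{P_{\mathrm{th}}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\Dec}{\mathrm{Dec}}

\begin{document}

\title{Exact Complexity of Computing the Capacity of Colored Noise Gaussian Channels with Positive Polynomial Time Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case complexity of the capacity of the band-limited additive colored Gaussian noise (ACGN) channel when the bandwidth, the power and the strictly positive noise power spectral density (p.s.d.) are polynomial time computable. Earlier work ties the problem to $\sP_1$, using a formula that holds when water-filling covers the whole band. We show that in general the exact class is $\Call$, polynomial time on unary inputs with adaptive queries to a $\sP$ oracle. Every such capacity lies in this class, and for every such bandwidth and power there is an infinitely differentiable, strictly increasing noise p.s.d.\ whose capacity is complete for it. Hence all these capacities are polynomial time computable if and only if $\Call=\FP_1$. If the p.s.d.\ has a continuous nonvanishing derivative, then $O(\log n)$ queries suffice for $n$ bits. This is also tight. For each finite order of smoothness, a single such p.s.d.\ has a capacity that is complete for the logarithmic class at every positive rational power below the full-band threshold, and $\sP_1$-complete at every rational power from the threshold on. The same results hold for the capacity-achieving p.s.d.\ at frequency zero. We do not prove that the classes involved are distinct.
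\end{abstract}

\section{Introduction}

The band-limited additive colored Gaussian noise (ACGN) channel is the basic model of a link whose quality varies with frequency. Its capacity is given by water-filling \cite{shannon,gallager}: the transmitter raises the sum of signal and noise power spectral density (p.s.d.) to a common level $L$, and it leaves unused the frequencies at which the noise exceeds $L$. This description does not say how long a Turing machine (TM) needs to produce $n$ correct bits of the capacity.

Boche, Grigorescu, Schaefer and Poor showed that a computable noise p.s.d.\ can have a non-computable capacity \cite{bgsp-comp}. In \cite{bgsp} they considered strictly positive, polynomial time computable p.s.d.s $N$ and rational powers $P$ that exceed the total noise power. They gave a smooth $N$ whose capacity-achieving p.s.d.\ is $\sP_1$-complete at these powers \cite[Thm.~5]{bgsp}. They also gave a smooth $N$ and a power for which the capacity is not polynomial time computable unless $\FP_1=\sP_1$ \cite[Thm.~8]{bgsp}. (We refer throughout to the arXiv version.) Their analysis, including the $\sP_1$ upper bound, uses the closed form that water-filling takes when the whole band is used. The capacity is then an elementary function of two fixed integrals. When part of the band is unused, the domain of integration depends on the unknown level $L$, and this analysis does not apply.

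We show that the dependence on $L$ can simulate any polynomially long sequence of counting problems in which each problem depends on the answers to the earlier ones. This yields the following classification for polynomial time computable $P$, bandwidth and strictly positive $N$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
Assumption & $\sP$ queries for $n$ bits & A complete instance exists with\\ \hline
none & polynomially many & $N\in C^\infty$, at any one prescribed power\\
$N\in C^1$, $N'\neq0$ where $N=L$ & $O(\log n)$ & $N\in C^\nu$, $\nu<\infty$, at all rational $0<P<\Pth$\\
$P\geq\Pth$ & one & $N\in C^\infty$, at all such powers
\end{tabular}
\end{center}

Here $\Pth$ is the least power that fills the band. The last row is the regime analyzed in \cite{bgsp}. The first row is our main result (Theorem~\ref{thm:main}). It raises the lower bound from $\sP_1$ to the class $\Call$ and matches it with an upper bound. It also replaces the sufficient condition $\FP_1\neq\sP_1$ for a complexity blowup by the necessary and sufficient condition $\FP_1\neq\Call$. We further show that one smooth p.s.d.\ can have a $\sP_1$-complete capacity at all positive polynomial time computable powers.

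Several ideas come from earlier work. The encoding of witnesses by small smooth bumps, and the resulting link between integration and counting, are due to Friedman and Ko \cite{friedman,ko}; see \cite{bsz} for recent developments. Krentel stored the answers of an adaptive oracle computation in the digits of one optimal value \cite{krentel}. Toda did so for counting oracles, proving that the median of the outputs of a nondeterministic polynomial time TM is complete for $\FP^{\sP}$ \cite{toda}; see also \cite{ivanashev}. His theorem is the closest discrete analogue of ours. In continuous complexity, Yu related the bisection of planar sets to $\sP$ \cite{yu}. Our nested construction of a function that is flat on a Cantor set is in the spirit of Whitney's example \cite{whitney}.

A median is a point where a distribution function crosses a given height, and that function may jump. The water level is such a point for the \emph{integral} of a distribution function, which is convex and Lipschitz. Moreover, all instances must be placed in one smooth p.s.d., and the answers must be readable from the capacity. The construction in the appendix meets these requirements.

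Section~\ref{sec:channel} recalls water-filling, and Section~\ref{sec:problem} poses our questions. Section~\ref{sec:framework} fixes the computational model. Section~\ref{sec:results} contains the results, which are discussed in Section~\ref{sec:discussion}.

\section{Continuous Gaussian Channels}\label{sec:channel}

We consider the channel $y(t)=x(t)+z(t)$ on the band $[0,B]$. The Gaussian noise $z$ has a continuous, strictly positive p.s.d.\ $N$, and the input p.s.d.\ must satisfy $\int_0^BP_x(f)\,df\leq P$. We use the normalization of \cite{bgsp}.

\begin{thm}[\cite{shannon,gallager}]\label{thm:shannon}
For $P>0$, let $L=L(N,P)$ be the unique solution of $\int_0^B[L-N(f)]_+\,df=P$. The capacity-achieving p.s.d.\ and the capacity are
\[
P_x^*(P,f)=[L-N(f)]_+,\qquad C(N,P)=\int_0^B\Big[\ln\frac{L}{N(f)}\Big]_+df .
\]
\end{thm}

From now on $t$ denotes a level. Let $F(t)$ be the Lebesgue measure of $\{f:N(f)\leq t\}$. We define the \emph{potential} $K$ of $N$ and a function $W$ by
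\[
K(t)=\int_0^t(t-u)\frac{F(u)}{u}\,du,\qquad W(t)=tK'(t)-K(t)=\int_0^tF(u)\,du .
\]
By Fubini's theorem, $W(t)=\int_0^B[t-N]_+\,df$ and $K'(t)=\int_0^B[\ln(t/N)]_+\,df$. Therefore
\begin{equation}\label{eq:dual}
W(L)=P,\qquad K'(L)=C,\qquad K(L)=LC-P .
\end{equation}
In particular, the tangent to $K$ at $L$ is the line $t\mapsto Ct-P$.

We construct channels by prescribing their potentials. Suppose that $K\in C^2[1,T]$, that $K(1)=K'(1)=K''(1)=0$, and that $F(t)=tK''(t)$ is strictly increasing. Then $N=F^{-1}$ is a p.s.d.\ on $[0,F(T)]$ whose potential equals $K$ on $[1,T]$. Our reference p.s.d.\ is $e^f$ on $[0,\ln T]$. For $1\leq t\leq T$ it has
\[
F_0(t)=\ln t,\qquad K_0(t)=\tfrac t2\ln^2t-t\ln t+t-1,\qquad W_0(t)=t\ln t-t+1 .
\]
For $t>T$ we have $F_0(t)=\ln T$, so $K_0$ and $W_0$ are elementary there too.

Finally, for $\alpha,\beta>0$ the p.s.d.\ $\tilde N(f)=\alpha N(f/\beta)$ on $[0,\beta B]$ satisfies
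\begin{equation}\label{eq:scale}
L(\tilde N,\alpha\beta P)=\alpha L(N,P),\qquad C(\tilde N,\alpha\beta P)=\beta C(N,P).
\end{equation}

\section{Problem Formulation}\label{sec:problem}

Let $\bar N=\frac1B\int_0^BN\,df$. We have $L\geq\max N$ exactly when
\[
P\geq\Pth:=B(\max N-\bar N).
\]
In that case
\begin{equation}\label{eq:full}
L=\frac PB+\bar N,\qquad C(N,P)=B\ln L-\int_0^B\ln N(f)\,df .
\end{equation}
In \cite{bgsp} these formulas are applied under the hypothesis $P>B\bar N$, which does not imply $P\geq\Pth$. For example, take $N(f)=e^f$ on $[0,3]$ and the power
\[
P_0:=16\ln16-15 .
\]
Then $P_0>29>e^3-1=B\bar N$, but $L=16<e^3$. So the following questions arise even when $P>B\bar N$.

\emph{Question 1}: Which complexity class describes the capacity and the capacity-achieving p.s.d.\ when part of the band may be unused?

\emph{Question 2}: For one fixed channel, how hard can these quantities be at all powers simultaneously?

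\section{Computability and Complexity Framework}\label{sec:framework}

\subsection{Real Numbers and Functions}

We use the standard model of \cite{ko}. An \emph{$n$-bit approximation} of a real number $x$ is a dyadic rational within $2^{-n}$ of $x$. The number $x$ is \emph{polynomial time computable} if a TM outputs such an approximation in time polynomial in $n$. A function on a compact interval is polynomial time computable if a TM does the same for its value, given oracle access to approximations of the argument. Equivalently, the function has a polynomial modulus of continuity and can be approximated at dyadic points in polynomial time.

\begin{defn}
A p.s.d.\ $N$ on $[0,B]$ is \emph{admissible} if it is strictly positive and both $B$ and $N$ are polynomial time computable. The \emph{water-filling values} of $(N,P)$ are the three numbers $C(N,P)$, $L(N,P)$ and $P_x^*(P,0)$.
\end{defn}

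We often invert functions by bisection. Let $G$ be continuous, with $G(t')-G(t)\geq\gamma(t'-t)$ for $t'>t$ and a constant $\gamma>0$. If $G$ can be approximated at dyadic points in polynomial time, then $G^{-1}$ is polynomial time computable. Indeed, an approximate comparison at a midpoint either gives the correct sign or shows that the midpoint is already accurate.

We fix the smooth step function $\theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is given by $\theta(u)=e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$ in between. It is polynomial time computable, and so is each of its derivatives.

\subsection{Complexity Classes}

A function is in $\sP$ if it counts the binary witnesses of polynomial length accepted by a polynomial time predicate. The classes $\sP_1$ and $\FP_1$ consist of the $\sP$ functions and the polynomial time functions on unary inputs $0^n$ \cite{valiant}.

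\begin{defn}
$\FP^{\sP}$ is the class of functions computable in polynomial time with a $\sP$ oracle, and $\Call$ is its restriction to unary inputs $0^n$. The queries are binary strings and may depend on earlier answers. The subclasses $\Clog$ and $\Cone$ allow $O(\log(n+2))$ queries and one query, respectively.
\end{defn}

\begin{defn}
A real number $x$ \emph{belongs} to one of these unary classes if some function of the class maps $0^n$ to an $n$-bit approximation of $x$. It is \emph{hard} for the class if, for each $g$ in the class, there are a polynomial $\pi$ and a polynomial time TM that outputs $g(0^n)$ from $0^n$ and any $\pi(n)$-bit approximation of $x$. It is \emph{complete} if both hold.
\end{defn}

Polynomially many queries that do not depend on one another can be merged. If their answers $a_i$ are less than $2^m$, then $\sum_i2^{mi}a_i$ is again a $\sP$ value. A polynomial time TM can ask only polynomially many different unary queries. Conversely, the answer to a single query made on input $0^n$ is a $\sP_1$ function of $n$; compare \cite{gor}. Thus $\Cone$ is exactly unary polynomial time with a $\sP_1$ oracle, and we call its complete numbers \emph{$\sP_1$-complete}. We have
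\begin{equation}\label{eq:chain}
\FP_1\subseteq\sP_1\subseteq\Cone\subseteq\Clog\subseteq\Call .
\end{equation}

Without changing the number of queries, we may assume that a query is a Boolean circuit $\varphi$ and that the answer is its number $\#\varphi$ of satisfying assignments. A circuit written in $p$ steps has at most $p$ inputs. We identify the assignments of a circuit with $v$ inputs with the integers $0\leq w<2^v$. Let $\TM_0,\TM_1,\dots$ be a standard enumeration of such oracle TMs. Their inputs are pairs $(0^n,z)$ with $z\in\N$ in binary, and input $0^n$ means $(0^n,0)$. We also fix a bijection $\langle s,n,k\rangle$ from $\N^3$ to the positive integers that is polynomial time computable and invertible, polynomially bounded, and at least $\max(s,n,k)$.

\subsection{Complexity of Integration}

We need Friedman's upper bound for integration in the following form.

\begin{lem}[cf.\ \cite{friedman,ko}]\label{lem:int}
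Let $N$ be admissible. Given a dyadic $t>0$ and $0^n$, one can compute $n$-bit approximations of $W(t)$ and $K'(t)$ in polynomial time with one $\sP$ query.
\end{lem}

\begin{proof}
The integrands $[t-N]_+$ and $[\ln(t/N)]_+$ are nonnegative and can be approximated in polynomial time. They have polynomial moduli of continuity in $f$, uniformly in $t$. Each integral is therefore approximated by $B$ times an average of $2^{\mathrm{poly}(n)}$ nonnegative dyadic numbers of a common polynomial length, each computable in polynomial time. Up to a power of two, this average is a $\sP$ value. The two queries can be merged.
\end{proof}

\section{Exact Complexity of the ACGN Capacity Computation}\label{sec:results}

We begin with the upper bounds.

\begin{thm}\label{thm:upper}
Let $N$ be admissible and let $P>0$ be polynomial time computable. The water-filling values belong to
\begin{enumerate}
\item $\Call$ in all cases;
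\item $\Clog$ if $F(t)-F(L)=O(|t-L|^\alpha)$ as $t\to L$ for some $\alpha>0$, and in particular if $N\in C^1$ and $N'(f)\neq0$ whenever $N(f)=L$;
\item $\Cone$ if $P\geq\Pth$.
\end{enumerate}
If instead a rational $P>0$ is given in binary together with $0^n$, then $n$-bit approximations of these values can be computed in $\FP^{\sP}$.
\end{thm}

\begin{proof}
The function $K'$ is Lipschitz with constant $B/\min N$. So $C=K'(L)$ is obtained from $L$ with one more query, and $P_x^*(P,0)=[L-N(0)]_+$ needs none.

1) Since $W$ is convex and $W(0)=0$, we have $|W(t)-P|\geq(P/L)|t-L|$ for $t\geq0$. Also $L\leq\max N+P/B$. We bisect, using Lemma~\ref{lem:int} to compute $W(t)-P$ within $\eta$ at each midpoint $t$. If the result has modulus at most $\eta$, then $|t-L|\leq2\eta L/P$ and we stop. Otherwise its sign is correct. The required precision and number of steps are polynomial in $n+|\log P|$. This also proves the last assertion of the theorem.

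2) We may take $\alpha\leq1$ rational. Put $D=F(L)\geq P/L>0$. Suppose that we know a dyadic $t$ with $|t-L|\leq\eta=2^{-m}$. With two queries we compute approximations $X$ of $W(t)-P$ and $Y$ of $W(t+\eta)-W(t)$, both within $\eta^2$. By the hypothesis,
\[
X=D(t-L)+O(\eta^{1+\alpha}),\qquad Y=D\eta+O(\eta^{1+\alpha}).
\]
The Newton step $t-\eta X/Y$ is thus within $O(\eta^{1+\alpha})$ of $L$. For $m$ at least a constant $m_0$, rounding it gives a $\lceil(1+\alpha/2)m\rceil$-bit approximation of length $O(m)$. Starting from a fixed $m_0$-bit approximation, we need $O(\log n)$ steps. If $N\in C^1$ and $N'\neq0$ on $\{N=L\}$, then this set is finite and $F$ is Lipschitz near $L$.

3) Lemma~\ref{lem:int} at a fixed $t\geq\max N$ gives $\int N$ and $\int\ln N$. Now apply \eqref{eq:full}.
\end{proof}

Our main theorem shows that the first bound is attained. This answers Question 1.

\begin{thm}\label{thm:main}
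Let $B,P>0$ be polynomial time computable. There is an infinitely differentiable, strictly increasing, admissible p.s.d.\ $N_*$ on $[0,B]$ with the following properties.
\begin{enumerate}
\item Each water-filling value of $(N_*,P)$ is complete for $\Call$.
\item With the power as an input, the capacity is complete for $\FP^{\sP}$ under reductions that make one call. That is, for every $g\in\FP^{\sP}$ one can map a string $x$ in polynomial time to a rational $P'>0$ and $0^m$, such that $g(x)$ is computable in polynomial time from $x$ and any $m$-bit approximation of $C(N_*,P')$.
\item $P>B\bar N_*$, and both $\int_0^BN_*\,df$ and $\int_0^B\ln N_*\,df$ are polynomial time computable.
\end{enumerate}
\end{thm}

The proof rests on a simulation lemma. A \emph{history of stage $j\geq1$} is a tuple $\tau=(d_1,\dots,d_{j-1})$ of integers with $0\leq d_i\leq2^i$. A \emph{strategy} is a predicate $V(\tau,w)\in\{0,1\}$, defined for histories $\tau$ of stage $j$ and integers $0\leq w<2^j$, that is computable in time polynomial in $j$. We write
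\[
a(\tau)=\sum_{0\leq w<2^j}V(\tau,w).
\]
A \emph{path} is an infinite sequence $d=(d_1,d_2,\dots)$ of integers with $0\leq d_i\leq2^i$. Its history of stage $j$ is denoted by $\tau_j$.

\begin{lem}\label{lem:sim}
For every strategy there are an infinitely differentiable, strictly increasing, admissible p.s.d.\ $N\colon[0,3]\to[1,e^3]$, an increasing polynomial $\pi$, and positive dyadic numbers $\epsilon_j$ computable in time polynomial in $j$, such that the following holds. We have $\int_0^3N=e^3-1$ and $\int_0^3\ln N=9/2$. For every path $d$, the series
\[
P(d)=P_0+\sum_{j\geq1}\epsilon_j\big(d_j-a(\tau_j)\big)
\]
converges to a positive number. TMs that do not depend on $d$ compute, in time polynomial in $j$,
\begin{enumerate}
\item[(a)] $d_1,\dots,d_j$ from $0^j$ and a $\pi(j)$-bit approximation of $L(N,P(d))$;
\item[(b)] $a(\tau_j)$ from $\tau_j$ and $\pi(j)$-bit approximations of $P(d)$ and $C(N,P(d))$.
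\end{enumerate}
\end{lem}

The lemma is proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We define a universal strategy. Let $j=p^2+i$ with $1\leq i\leq p$, and let $p=\langle s,n,k\rangle$. Given a history $\tau$ of stage $j$, run $\TM_s$ on $(0^n,d_{p^2})$ for at most $p$ steps, and use $d_{p^2+1},\dots,d_{p^2+i-1}$ as the answers to its first $i-1$ queries. If it makes an $i$th query $\varphi$, put $V(\tau,w)=1$ exactly for the satisfying assignments $w$ of $\varphi$. These are less than $2^p\leq2^j$, so $a(\tau)=\#\varphi$. In all other cases, and at all other stages, put $V=0$. In particular $a(\tau)=0$ at the stages $p^2$.

Let $N$ be given by Lemma~\ref{lem:sim}. By \eqref{eq:scale} with $\beta=B/3$ and $\alpha=P/(\beta P_0)$, it suffices to prove the theorem for $N$, $B=3$ and $P=P_0$. Property 3) holds because $P_0>e^3-1$. The upper bounds follow from Theorem~\ref{thm:upper}.

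For 1), define a path recursively by $d_j=a(\tau_j)$. Then $P(d)=P_0$ and $d_{p^2}=0$ for all $p$. Let $g\in\Call$ be computed by $\TM_s$ in polynomial time $k(n)$, and put $p=\langle s,n,k(n)\rangle$. By induction on $i$, the digit $d_{p^2+i}$ is the true answer to the $i$th query of $\TM_s$ on $0^n$, whenever that query exists. Hence $g(0^n)$ is computable in polynomial time from $d_1,\dots,d_{p^2+p}$. These digits are obtained from $L$ by (a), and so also from $P_x^*(P_0,0)=L-1$. They are obtained one after another from $C$ by (b), since $\tau_j$ and $d_j=a(\tau_j)$ determine $\tau_{j+1}$.

For 2), let $n=|x|$ and let $z$ be the integer with binary expansion $1x$. Choose $\TM_s$ so that it computes $g(x)$ from $(0^n,z)$ in polynomial time $k(n)\geq n+1$, and put $p=\langle s,n,k(n)\rangle$. Then $z\leq2^{p^2}$. Define a path by $d_{p^2}=z$ and $d_j=a(\tau_j)$ for $j\neq p^2$. Its power is $P(d)=P_0+\epsilon_{p^2}z$, which can be approximated in polynomial time. As before, (b) recovers the true oracle answers, and hence $g(x)$, from polynomially many bits of $C(N,P(d))$. By \eqref{eq:dual}, $dC/dP=K''(L)/W'(L)=1/L\leq1$. So $P(d)$ may be replaced by a rational approximation $P'$ of polynomial length.
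\end{proof}

\begin{thm}\label{thm:iff}
Fix polynomial time computable $B,P>0$. Let $\mathcal K$ be one of $\FP_1$, $\Cone$ and $\Clog$. The following are equivalent:
\begin{enumerate}
\item $\mathcal K=\Call$;
\item $C(N,P)$ belongs to $\mathcal K$ for every admissible $N$ on $[0,B]$;
\item $C(N,P)$ belongs to $\mathcal K$ for every infinitely differentiable, strictly increasing, admissible $N$ on $[0,B]$ with $P>B\bar N$.
\end{enumerate}
The same holds with $P_x^*(P,0)$ in place of $C(N,P)$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:upper}, 1) implies 2), and 3) is a special case of 2). If 3) holds, then $\mathcal K$ contains the $\Call$-hard number of Theorem~\ref{thm:main}. Each of the three classes is closed under a polynomial increase of the input length and under polynomial time postprocessing. This gives 1).
\end{proof}

\begin{rem}
For $\mathcal K=\FP_1$, the theorem says that a complexity blowup occurs if and only if $\FP_1\neq\Call$. By \eqref{eq:chain}, this condition follows from the assumption $\FP_1\neq\sP_1$ made in \cite{bgsp}. For $\mathcal K=\Cone$, it shows that the $\sP_1$ upper bounds of \cite[Thms.~5 and~8]{bgsp} should be read with the hypothesis $P\geq\Pth$. Under $P>B\bar N$ alone, computability with a $\sP_1$ oracle in polynomial time is equivalent to the collapse $\Cone=\Call$.
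\end{rem}

We turn to Question 2. Here small perturbations of the reference channel suffice. For the rest of this section, $K_0$ and $W_0$ refer to $e^f$ on $[0,\ln2]$.

\begin{lem}\label{lem:pert}
Let $1\leq\nu\leq\infty$. Let $\Phi\in C^{\nu+2}[1,\infty)$ be constant on $[2,\infty)$, with $\Phi(1)=\Phi'(1)=\Phi''(1)=0$ and $|\Phi''|,|\Phi'''|\leq1/12$. Suppose that $\Phi'$ and $\Phi''$ are polynomial time computable on $[1,2]$. Then $K_0-\Phi$ is the potential of an admissible $C^\nu$ p.s.d.\ $N$ that maps $[0,\ln2]$ onto $[1,2]$, with $N'>0$ and
\begin{equation}\label{eq:Wpert}
W(t)=W_0(t)-t\Phi'(t)+\Phi(t),\qquad t\geq1 .
\end{equation}
For each fixed $P>0$, the water-filling values can be computed from one another in polynomial time.
\end{lem}

\begin{proof}
On $[1,2]$ the function $F=\ln t-t\Phi''$ is polynomial time computable and of class $C^\nu$. It satisfies $F'=1/t-\Phi''-t\Phi'''\geq1/4$, $F(1)=0$ and $F(2)=\ln2$. Take $N=F^{-1}$. The potential equals $K=K_0-\Phi$ also for $t\geq2$, since $tK''=\ln2$ there. The function $K'=K_0'-\Phi'$ is polynomial time computable near $L>1$, where $K''=F/t$ is bounded away from zero. So $L$ and $C=K'(L)$ can be computed from each other. Finally, $P_x^*(P,0)=L-1$.
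\end{proof}

Scaling with $\alpha\beta=1$ in \eqref{eq:scale} changes the bandwidth and preserves the power. In the next two proofs we may therefore assume $B=\ln2$.

\begin{thm}\label{thm:one}
For every polynomial time computable $B>0$ there is an infinitely differentiable admissible $N$ on $[0,B]$, with $N'>0$, whose water-filling values are $\sP_1$-complete at every polynomial time computable power $P>0$.
\end{thm}

\begin{proof}
For $j=\langle s,n,k\rangle$, let $S_j\subseteq\{0,\dots,2^j-1\}$ be the set of satisfying assignments of the first query of $\TM_s$ on $0^n$. If no query is made within $j$ steps, let $S_j=\emptyset$. For a small dyadic $\gamma>0$ put
\[
\Phi(t)=\gamma\sum_{j\geq1}4^{-j^2}\sum_{w\in S_j}\theta\big(4^j(t-1)-2^j-w\big),\qquad
\xi=\gamma\sum_{j\geq1}4^{-j^2}|S_j| .
\]
The number $\xi$ belongs to $\Cone$, because the queries for the $|S_j|$ can be merged. Since $\sum_{i>j}4^{-i^2}2^i\leq4^{-j^2}/14$, successive rounding recovers the $|S_j|$ from $\xi$. So $\xi$ is $\sP_1$-complete.

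The steps of $\Phi$ rise on intervals with disjoint interiors, and those with index $j$ lie in $[1+2^{-j},1+2^{1-j}]$. For $q\geq1$, the $q$th derivative of the $j$th term is $O(4^{qj-j^2})$. Hence $\Phi\in C^\infty$, and all its derivatives vanish at $1$. Evaluating $\Phi'$ or $\Phi''$ at a dyadic point takes at most one membership test. Lemma~\ref{lem:pert} therefore applies when $\gamma$ is small.

Fix $P$. On a neighborhood of $L>1$, all but finitely many steps equal $1$, so $\Phi-\xi$ is polynomial time computable there. By \eqref{eq:Wpert}, so is $E=W-\xi$. Also $E'=F$ is bounded away from zero near $L$. The equation $E(L)=P-\xi$ now shows that $L$ and $\xi$ can be computed from each other in polynomial time.
\end{proof}

The next theorem shows that the second bound of Theorem~\ref{thm:upper} is attained at all rational powers below $\Pth$ by a single channel.

\begin{thm}\label{thm:log}
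Let $B>0$ be polynomial time computable and let $\nu\geq1$ be an integer. There is an admissible $N\in C^\nu[0,B]$ with $N'>0$ such that, for every rational $P>0$, the water-filling values are complete for $\Clog$ if $P<\Pth$, and are $\sP_1$-complete if $P\geq\Pth$.
\end{thm}

\begin{proof}
We construct $\Phi$ for Lemma~\ref{lem:pert}. By that lemma and Theorem~\ref{thm:upper}, it then suffices to prove that $L$ is hard. In this proof $c$ denotes constants that depend only on $\nu$, and $j_0$ is a sufficiently large integer. For $j\geq1$ put
\[
n_j=(2\nu+7)^{j+j_0},\qquad Q_j=2^{n_j},\qquad R_j=2Q_j,\qquad \delta_j=Q_j^{-(2\nu+6)} .
\]
Then $1/Q_{j+1}=\delta_j/Q_j$, and $\delta_j/\delta_{j+1}$ is an integer greater than $R_{j+1}^2$.

\emph{Step 1: Staircases.} The \emph{cells} of stage $j$ are the intervals $[1+\kappa/Q_j,1+(\kappa+1)/Q_j)$ with $0\leq\kappa<Q_j$, and the half-line $[2,\infty)$ with index $\kappa=Q_j$. Each bounded cell is divided into $Q_j$ equal half-open \emph{slots}, indexed by $w$. It lies within a single slot of each earlier stage. Each cell will carry a set $S_{j,\kappa}\subseteq\{0,\dots,Q_j-1\}$, and we put $S_{j,-1}=S_{j,0}=\emptyset$. Let $\omega_\kappa=1$ for even $\kappa$ and $\omega_\kappa=R_j$ for odd $\kappa$. Define
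\begin{align*}
\eta_{j,\kappa,w}&=\omega_{\kappa+1}\big(\mathbf 1[w\in S_{j,\kappa+1}]-\mathbf 1[w\in S_{j,\kappa-1}]\big),\\
\Phi_j(t)&=\delta_j\sum_{0\leq\kappa,w<Q_j}\eta_{j,\kappa,w}\,\theta\big(Q_j^2(t-1)-\kappa Q_j-w\big),\qquad\Phi=\sum_{j\geq1}\Phi_j .
\end{align*}
Let $H_j(t)$ be the sum of the heights $\eta_{j,\kappa,w}$ of all slots that lie entirely to the left of $t$. If $t$ is in slot $w$ of cell $\kappa$, the sum telescopes to
\[
H_j(t)=\omega_\kappa|S_{j,\kappa}|+\omega_{\kappa+1}\big(|S_{j,\kappa-1}\cap[w,Q_j)|+|S_{j,\kappa+1}\cap[0,w)|\big).
\]
For $t\geq2$ this holds with $\kappa=Q_j$ and $w=0$, the last term being zero. The bracket is at most $Q_j$. Hence $0\leq H_j<R_j^2$, and throughout cell $\kappa$ the number $|S_{j,\kappa}|$ is the base-$R_j$ digit of $H_j$ selected by the parity of $\kappa$.

We have $|\Phi_j|\leq\delta_jR_j^2$, and $|\Phi_j^{(q)}|\leq c\,\delta_jR_jQ_j^{2q}$ for $1\leq q\leq\nu+2$. For every choice of the sets, therefore,
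\begin{equation}\label{eq:Phij}
|\Phi_j^{(q)}|\leq c/Q_j,\qquad0\leq q\leq\nu+2 .
\end{equation}
For large $j_0$, all hypotheses of Lemma~\ref{lem:pert} other than computability follow.

\emph{Step 2: A decoder.} For $t\in[1,2)$ let
\[
E_j(t)=W_0(t)+\sum_{i<j}\big(\Phi_i(t)-\delta_iH_i(t)-t\Phi_i'(t)\big).
\]
The $i$th summand involves only one height, that of the stage-$i$ slot containing $t$. For $j\geq2$, \eqref{eq:Wpert} and \eqref{eq:Phij} give
\begin{equation}\label{eq:Ej}
\Big|W(t)-E_j(t)-\sum_{i<j}\delta_iH_i(t)\Big|\leq\frac c{Q_j}=\frac{c\,\delta_{j-1}}{Q_{j-1}} .
\end{equation}
Let $\kappa$ be a bounded cell of stage $j\geq2$ with left endpoint $t_\kappa$, and let $P$ be rational. The deterministic procedure $\Dec(j,\kappa,P)$ computes $P-E_j(t_\kappa)$ within $\delta_{j-1}/8$ and rounds the result to a nearest multiple of $\delta_{j-1}$. It writes this multiple as $\sum_{i<j}\delta_i\hat H_i$ with integers $0\leq\hat H_i<R_i^2$. There is at most one such representation, and if there is none it sets all $\hat H_i=0$. For each $i<j$ it returns the base-$R_i$ digit of $\hat H_i$ selected by the parity of the stage-$i$ cell containing $t_\kappa$. The procedure uses only sets of stages $i<j$.

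\emph{Step 3: The sets.} Let $(P_s,\TM'_s)_{s\geq1}$ be a polynomial time enumeration of all pairs of a positive rational and an oracle TM. We define the sets by induction on $j$. Write $j=2^s(2u+1)$. If $s=0$ or $u=0$, all sets of stage $j$ are empty. Otherwise write $u=2^k+h$ with $0\leq h<2^k$, and put $m=2^{2^k}$. We call stage $j$ \emph{round $h$ of group $(s,k)$}.

For $1\leq\kappa<Q_j$, take the outputs of $\Dec(j,\kappa,P_s)$ that belong to rounds $0,\dots,h-1$ of this group, and expand them in base $2^{m+1}$. For each $0\leq n<m$, run $\TM'_s$ on $0^n$ for at most $m$ steps, using the digits in position $n$ as the first $h$ oracle answers. Let $\varphi_n$ be query number $h+1$, or an unsatisfiable circuit if there is none. Let $S_{j,\kappa}$ consist of the codes of all triples $(n,x,y)$ such that $n<m$, $0\leq x<2^{(m+1)n}$ and $y$ satisfies $\varphi_n$. Fixed-width codes need at most $2m^2\leq2^{2u+1}\leq n_j$ bits, and
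\[
|S_{j,\kappa}|=\sum_{n<m}2^{(m+1)n}\,\#\varphi_n .
\]
For the cell $[2,\infty)$ we use the same definition if $h=0$, where no output of $\Dec$ is needed, and the empty set if $h>0$.

\emph{Step 4: Running time.} Let $t\in[1,2)$ be dyadic, and let $\kappa_i$ be the stage-$i$ cell containing $t$. For $i=1,\dots,j$ in turn, compute and store the circuits that describe the at most five sets $S_{i,\kappa}$ with $|\kappa-\kappa_i|\leq2$. The left endpoint of such a cell is within $3/Q_i$ of $t$. At each stage $i'<i$ it thus lies in cell $\kappa_{i'}$ or in a neighboring cell. So the heights that $\Dec$ needs come from sets already stored. The total time is polynomial in $n_j$ and the length of $t$. This yields $\Phi_j'(t)$ and $\Phi_j''(t)$, and also $\Dec(j,\kappa_j,P)$ for any fixed rational $P$. By \eqref{eq:Phij}, $n$ bits of $\Phi'$ and $\Phi''$ require only the stages with $n_j\leq n+c$. Both functions are Lipschitz, so they are polynomial time computable.

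\emph{Step 5: Hardness.} Let $0<P<\Pth$ be rational, so that $1<L<2$. Suppose that $t\in[1,2)$ and $|t-L|\leq1/Q_j$, where $j\geq2$, and let $\kappa_i$ be as in Step 4. The left endpoint of cell $\kappa_j$ is within $2/Q_j$ of $L$, and $0\leq W'\leq\ln2$. At this endpoint, \eqref{eq:Ej} therefore remains true with $P$ in place of $W$ and a larger $c$. For large $j_0$ the error is at most $\delta_{j-1}/8$. So the rounding in $\Dec$ is correct, and
\begin{equation}\label{eq:dec}
\Dec(j,\kappa_j,P)=\big(|S_{i,\kappa_i}|\big)_{i<j}.
\end{equation}

Let $g\in\Clog$ be computed by $\TM$ in time $(n+2)^b$ with at most $b\log_2(n+2)$ queries, where $b\geq1$ is an integer. Fix $s$ with $(P_s,\TM'_s)=(P,\TM)$. Given $n$, take the least $k$ with $2^k\geq b\log_2(n+2)$. Then $m\geq(n+2)^b$, and group $(s,k)$ has a round for every query. All its stages lie between $2^k$ and $J-1$, where $J=2^{s+k+2}=O(\log n)$. In particular $n_J$ is polynomial in $n$.

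Let $t$ be any $n_J$-bit approximation of $L$. For all but finitely many $n$, we have $t\in[1,2)$ and $\kappa_j\neq0$ at every stage $j$ of the group. Equation \eqref{eq:dec} holds for $2\leq j\leq J$. By induction on $h$, the number $|S_{j,\kappa_j}|$ of round $h$ has in position $n$ the true answer to query $h+1$ of $\TM$ on $0^n$, if that query exists. Thus $\Dec(J,\kappa_J,P)$ supplies all the answers, and $g(0^n)$ is computed in polynomial time. The finitely many remaining values are stored in a table.

Finally let $P\geq\Pth$ be rational. Then $L\geq2$, and \eqref{eq:Wpert} gives $P-W_0(L)=\sum_j\delta_jH_j(2)$. The tail after the $j$th term is at most $c/Q_{j+1}\leq\delta_j/8$, so successive rounding recovers the $H_j(2)$ from $L$. For a TM that makes one query, choose $s$ and $k$ as above. Its oracle answer on $0^n$ can be read from $H_j(2)$, where $j$ is round $0$ of group $(s,k)$. Hence $L$ is hard for $\Cone$.
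\end{proof}

\begin{rem}\label{rem:sard}
Theorem~\ref{thm:log} answers Question 2 for continuously differentiable p.s.d.s and rational powers. By Sard's theorem, the critical values of $N\in C^1[0,B]$ form a compact null set. So Theorem~\ref{thm:upper}, part 2, applies to the rational powers in a dense open set. Unless $\Clog=\Call$, no admissible $C^1$ p.s.d.\ has a $\Call$-hard capacity at all rational powers of an interval.
\end{rem}

\section{Discussion}\label{sec:discussion}

For admissible p.s.d.s and polynomial time computable powers, the worst-case cost of water-filling is governed by the number of adaptive counting queries. One query suffices when the band is full. Logarithmically many suffice when a $C^1$ noise p.s.d.\ meets the water level with nonzero slope. Polynomially many suffice in general. Each of the three classes has a complete instance. In the hardest instances the two integrals in \eqref{eq:full} are easy, so the hardness comes from the partly filled band and is invisible to the full-band formula.

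These are completeness results, and they do not separate the classes. All inclusions in \eqref{eq:chain} are equalities if $\FP=\sP$. We also do not know whether $\FP_1=\sP_1$ implies $\FP_1=\Call$. By Theorem~\ref{thm:iff}, this is the same as asking whether $\FP_1=\sP_1$ makes all the capacities considered here polynomial time computable. Finally, Theorem~\ref{thm:log} covers every finite order of smoothness, and we do not claim it for infinitely differentiable p.s.d.s.

\appendix

In this appendix we prove Lemma~\ref{lem:sim}. We assign to each history a short interval of levels and perturb the potential there. One part of the perturbation lowers $W$ by $\epsilon_ja(\tau)$ near the center, which steers the water level into the interval of the next history. The other part makes $F$ very steep near the center, so that the next perturbation cannot destroy monotonicity. The steepening allows $j$ adaptive queries to fit into $O(j^3)$ bits of precision.

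\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Here $K_0$ is the potential of $e^f$ on $[0,3]$, so $W_0(16)=P_0$. The letter $c$ denotes absolute constants, and $c_q$ denotes constants that depend only on $q$. We fix an integer $j_0$ that is large enough for the finitely many requirements below. These do not involve the constants $c_q$.

\emph{Step 1: Scales.} Put $M_j=2^{j+j_0}$ for $j\geq0$, and $\rho_1=1/M_0$, $\mu_1=1/M_0^2$, $\lambda_0=1$. For $j\geq1$ put
\[
r_j=\frac{\mu_j\rho_j}{M_j},\qquad
\epsilon_j=\frac{r_j}{M_j^2},\qquad
\lambda_j=\frac{\mu_j}{r_j},\qquad
\rho_{j+1}=\frac{\epsilon_j}{M_j},\qquad
\mu_{j+1}=\frac{\mu_j}{M_j^4}.
\]
All these numbers are powers of two, and $\lambda_j=M_j/\rho_j\geq2\lambda_{j-1}$. Substitution gives
\begin{equation}\label{eq:ids}
\frac{\mu_j}{\rho_j}=\frac{\lambda_{j-1}}{M_{j-1}},\qquad
\epsilon_jM_j^3=\mu_j\rho_j,\qquad
\frac{r_j^2}{\epsilon_j\rho_j}=\mu_jM_j\leq\frac2{M_0}.
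\end{equation}
Since $\rho_{j+1}=\mu_{j+1}\rho_j$, we have, for fixed $j_0$,
\begin{equation}\label{eq:growth}
\log(1/\mu_j)=\Theta(j^2),\qquad
\log(1/\rho_j),\ \log(1/r_j),\ \log(1/\epsilon_j)=\Theta(j^3).
\end{equation}
Let $\sigma_j(x)=\mu_jx\sqrt{x^2+r_j^2}$. Then $\sigma_j(0)=0$, $\sigma_j'(0)=\mu_jr_j$, and
\begin{equation}\label{eq:sigma}
|\sigma_j''|\leq2\mu_j,\qquad
\sigma_j'''(x)=\frac{3\mu_jr_j^4}{(x^2+r_j^2)^{5/2}},\qquad
|\sigma_j^{(q)}(x)|\leq c_q\mu_j(x^2+r_j^2)^{(2-q)/2}.
\end{equation}
The last bound holds for all $q\geq0$, because $x\sqrt{x^2+r^2}$ is smooth and homogeneous of degree two for $(x,r)\neq(0,0)$.

\emph{Step 2: Intervals.} We choose a dyadic center $\ell_\tau$ for each history, starting with $\ell_\emptyset=16$. Let $\tau$ have stage $j$ and prefixes $\tau_1=\emptyset,\dots,\tau_j=\tau$. Define
\begin{gather*}
I_\tau=[\ell_\tau-r_j,\ell_\tau+r_j],\qquad
J_\tau=[\ell_\tau-\rho_j,\ell_\tau+\rho_j],\qquad
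y_\tau=P_0+\sum_{i<j}\epsilon_id_i,\\
A_\tau(t)=K_0(t)+\sum_{i\leq j}\sigma_i(t-\ell_{\tau_i}),\qquad
U_\tau(t)=tA_\tau'(t)-A_\tau(t).
\end{gather*}
On $[15,17]$ we have $|U_\tau'(t)-\ln t|\leq34\sum_i\mu_i$, and so $2\leq U_\tau'\leq3$. We maintain the conditions $J_\tau\subseteq[15,17]$ and
\begin{equation}\label{eq:center}
|U_\tau(\ell_\tau)-y_\tau|\leq\epsilon_j+17\mu_jr_j .
\end{equation}
They hold for $\tau=\emptyset$, since $U_\emptyset(16)=P_0+16\mu_1r_1$.

Let $\tau'=(\tau,d_j)$ be a child of $\tau$. By \eqref{eq:center},
\[
|y_{\tau'}-U_\tau(\ell_\tau)|\leq(2^j+1)\epsilon_j+17\mu_jr_j\leq r_j/2 .
\]
So $U_\tau(t)=y_{\tau'}$ has a solution within $r_j/4$ of $\ell_\tau$. A fixed deterministic bisection on $[15,17]$ produces a dyadic $\ell_{\tau'}$ with $O(j^3)$ bits such that $|U_\tau(\ell_{\tau'})-y_{\tau'}|\leq\epsilon_{j+1}$. We have $U_{\tau'}(\ell_{\tau'})=U_\tau(\ell_{\tau'})+\ell_{\tau'}\mu_{j+1}r_{j+1}$, so \eqref{eq:center} holds for $\tau'$. Also $|\ell_{\tau'}-\ell_\tau|\leq r_j/2$, which gives
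\[
J_{\tau'}\subseteq I_\tau\subseteq J_\tau .
\]
The centers of the children increase with $d_j$. Consecutive ones are at distance at least $(\epsilon_j-2\epsilon_{j+1})/3\geq4\rho_{j+1}$. Hence the intervals $J_\tau$ of any one stage are pairwise disjoint. By \eqref{eq:growth}, $\ell_\tau$ is computable from $\tau$ in time polynomial in $j$.

\emph{Step 3: The potential.} For $0\leq w<2^j$ let
\[
\chi(u)=1-\theta(2|u|-1),\qquad\chi_{j,w}(u)=1-\theta\big(2^j(2|u|-1)-w\big).
\]
These functions are smooth. They equal $1$ for $|u|\leq1/2$ and $0$ for $|u|\geq1$. The derivatives of $\chi_{j,w}$ vanish unless $w<2^j(2|u|-1)<w+1$. For $\tau$ of stage $j$, write $x=t-\ell_\tau$ and $b_\tau=\ell_\tau-\rho_j\in[15,17]$, and set
\begin{equation}\label{eq:k}
k_\tau(t)=\sigma_j(x)\,\chi\Big(\frac x{\rho_j}\Big)-\epsilon_j\,\frac{t-b_\tau}{b_\tau}\sum_{0\leq w<2^j}V(\tau,w)\,\chi_{j,w}\Big(\frac x{\rho_j}\Big).
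\end{equation}
This is a smooth function supported in $J_\tau$. The factor in front of the sum is affine. Therefore, at any given point, \emph{at most one $w$ contributes to the derivatives of order $q\geq2$}.

The second term of \eqref{eq:k} has modulus at most $c\,\epsilon_j\rho_jM_j$. For $q\geq1$ its $q$th derivative has modulus at most $c_q\epsilon_j\rho_j(M_j/\rho_j)^q=c_q\mu_j\rho_j^{2-q}M_j^{q-3}$. This term is affine on $I_\tau$. The first term equals $\sigma_j(x)$ for $|x|\leq\rho_j/2$. Elsewhere its $q$th derivative has modulus at most $c_q\mu_j\rho_j^{2-q}$, by \eqref{eq:sigma}. Using \eqref{eq:sigma} and $r_j\leq\rho_j/M_j$, we obtain
\begin{gather}
|k_\tau^{(q)}|\leq c\,\mu_j\rho_j^{2-q}\quad(q=0,1,2),\qquad
|k_\tau^{(q)}|\leq c_q\mu_jr_j^{2-q}\quad(q\geq2),\label{eq:kup}\\
k_\tau'''\geq-c\,\mu_j/\rho_j\ \text{ everywhere},\qquad
k_\tau'''\geq\lambda_j/2\ \text{ on }I_\tau .\label{eq:klow}
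\end{gather}
Let $K_m$ be the sum of $K_0$ and all $k_\tau$ of stages $1,\dots,m$, and let $F_m=tK_m''$. The supports within a stage are disjoint. By \eqref{eq:kup}, $K_m$ therefore converges in $C^2[1,e^3]$ to a function $K$. With $F=tK''$,
\begin{equation}\label{eq:tail}
\|F-F_m\|_\infty\leq c\,\mu_{m+1},\qquad
\|K-K_m\|_\infty\leq c\,\mu_{m+1}\rho_{m+1}^2\leq r_m^2\qquad(m\geq1).
\end{equation}

\emph{Step 4: Monotonicity.} Fix $m\geq1$ and $t\in[1,e^3]$. If $t\notin J_\emptyset$, then $F_m=\ln$ near $t$, and $F_m'(t)\geq e^{-3}>1/25$. Otherwise let $j\leq m$ be the largest stage at which $t$ lies in some $J_\tau$. Then
\[
F_m'(t)=\frac1t+\sum_{i\leq j}k_{\tau_i}''(t)+t\sum_{i\leq j}k_{\tau_i}'''(t).
\]
The first two terms add up to at least $1/17-c\mu_1\geq1/20$. If $j=1$, the third is at least $-c/M_0$. If $j\geq2$, then $t\in I_{\tau_i}$ for all $i<j$. By \eqref{eq:klow} and \eqref{eq:ids}, the third term is then at least $t\lambda_{j-1}(1/2-c/M_0)\geq\lambda_{j-1}$. In both cases
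\begin{equation}\label{eq:slope}
F_m'(t)\geq\frac{\lambda_{j-1}}{25}\geq\frac1{25}\max\Big(1,\frac{\mu_j}{\rho_j}\Big).
\end{equation}
Thus $F_m$ and $F$ are increasing bijections from $[1,e^3]$ onto $[0,3]$. Their inverses $N_m$ and $N$ are $25$-Lipschitz, and $N_m\to N$ uniformly. By Section~\ref{sec:channel}, $K$ is the potential of $N$. Near $e^3$ we have $K=K_0$. Since $W(e^3)=3e^3-\int N$ and $K'(e^3)=9-\int\ln N$, these two integrals have the same values as for $e^f$, namely $e^3-1$ and $9/2$.

\emph{Step 5: Smoothness.} Each $N_m$ is smooth. We bound its derivatives independently of $m$. If $t\notin J_\emptyset$, then $N_m=\exp$ near $F_m(t)$. Otherwise let $j$ be as in Step 4. For $q\geq1$, the numbers $\mu_ir_i^{-q}=\lambda_ir_i^{1-q}$ are at least $1$ and at least double with $i$. So \eqref{eq:kup} gives
\[
|F_m^{(q)}(t)|\leq c_q\mu_jr_j^{-q},\qquad q\geq1 .
\]
By induction on $q$, the derivative $N_m^{(q)}(F_m(t))$ is a fixed linear combination of terms
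\[
\frac{F_m^{(q_1)}(t)\cdots F_m^{(q_{q-1})}(t)}{F_m'(t)^{2q-1}},\qquad q_i\geq1,\quad q_1+\dots+q_{q-1}=2q-2 .
\]
Together with \eqref{eq:slope}, this yields
\[
|N_m^{(q)}(F_m(t))|\leq c_q\,\mu_j^{q-1}r_j^{2-2q}\Big(\frac{\rho_j}{\mu_j}\Big)^{2q-1}
=c_q\,r_j\,\mu_j^{-q}\Big(\frac{M_j}{\mu_j}\Big)^{2q-1}.
\]
By \eqref{eq:growth}, the right side is $c_q2^{-\Omega(j^3)+O(qj^2)}$, which is bounded in $j$ for each $q$. Hence $\sup_m\|N_m^{(q)}\|_\infty<\infty$ for every $q$. The Arzel\`a--Ascoli theorem gives $N\in C^\infty[0,3]$.

\emph{Step 6: Computability.} Let a dyadic $t$ and $0^m$ be given. The histories $\tau$ of stage at most $m$ with $t\in J_\tau$ form a chain. We find it digit by digit, by binary search among the ordered centers of the children. For each $\tau$ in the chain, $k_\tau''(t)$ requires at most one evaluation of $V$, by Step 3. The count $a(\tau)$ is not needed. So $F_m(t)$ can be approximated in polynomial time, and by \eqref{eq:tail} so can $F(t)$. Since $F(t')-F(t)\geq(t'-t)/25$ for $t'>t$, bisection computes $N$ in polynomial time.

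\emph{Step 7: The water level.} Fix a path $d$. The nested intervals $J_{\tau_j}$ have a single common point $\ell$, which lies in every $I_{\tau_j}$. On $I_{\tau_j}$ all cutoff functions of $\tau_1,\dots,\tau_j$ equal $1$. Hence
\begin{equation}\label{eq:local}
K_j(t)=A_{\tau_j}(t)-\sum_{i\leq j}\epsilon_i\,a(\tau_i)\,\frac{t-b_{\tau_i}}{b_{\tau_i}},\qquad t\in I_{\tau_j}.
\end{equation}
The operator $G\mapsto tG'-G$ maps $(t-b)/b$ to $1$. So on $I_{\tau_j}$ we have
\[
tK_j'(t)-K_j(t)=U_{\tau_j}(t)-\sum_{i\leq j}\epsilon_i\,a(\tau_i).
\]
Put $t=\ell_{\tau_j}$ and let $j\to\infty$. The left side tends to $W(\ell)$. By \eqref{eq:center} and $\sum_j2^j\epsilon_j<\infty$, the right side tends to $P(d)$. Thus $P(d)=W(\ell)>0$ and $L(N,P(d))=\ell$.

For $i\leq j$, the point $\ell$ is within $\rho_{i+1}$ of $\ell_{\tau_{i+1}}$, and the centers of the children of $\tau_i$ are at least $4\rho_{i+1}$ apart. Given $\ell$ within $\rho_{j+1}/2$, we therefore find $d_1,\dots,d_j$ in turn by binary search for the nearest center. This proves (a).

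\emph{Step 8: The capacity.} Write $C=C(N,P(d))$. By \eqref{eq:dual}, the tangent to $K$ at $\ell$ is $t\mapsto Ct-P(d)$. On $[15,17]$ we have $0\leq K''=F/t\leq1$, and $|\ell_{\tau_j}-\ell|\leq r_j$. Taylor's formula and \eqref{eq:tail} give
\begin{equation}\label{eq:read}
\big|K_j(\ell_{\tau_j})-\big(C\ell_{\tau_j}-P(d)\big)\big|\leq2r_j^2 .
\end{equation}
Suppose that $\tau_j$ and $a(\tau_1),\dots,a(\tau_{j-1})$ are known. At $t=\ell_{\tau_j}$, every term on the right of \eqref{eq:local} can then be approximated in polynomial time, except the one that contains the integer $a(\tau_j)$. By \eqref{eq:ids}, the coefficient of this integer has modulus
\[
\frac{\epsilon_j\rho_j}{b_{\tau_j}}\geq\frac{M_0}{34}\,r_j^2\geq10\,r_j^2 .
\]
We compute $C\ell_{\tau_j}-P(d)$ and the known terms with total error at most $r_j^2$. By \eqref{eq:read}, solving \eqref{eq:local} for $a(\tau_j)$ gives a value within $3/10$ of it, and rounding gives it exactly. Applying this to $\tau_1,\dots,\tau_j$ in turn proves (b). By \eqref{eq:growth}, a polynomial $\pi(j)=O(j^3)$ suffices for both (a) and (b).
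\end{proof}

\end{document}
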